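# The Price of Continuity in Learning Strong Partitioning for Nonconvex QCQPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many partitioning points a continuous model, such as a neural network, needs to match strong partitioning on a family of quadratically-constrained quadratic programs (QCQPs). Suppose the family has $n$ partitioned variables, $m$ constraints and $p$ parameters, and strong partitioning uses $d$ points per variable. We prove that the worst-case answer is $\Theta(\min\{n,m+1,p+1\}\,d)$, with absolute constants. For large $n$ and $m$ it is exactly $(p+1)d$. With one point fewer, there are families on which every continuous policy leaves the entire McCormick gap open on some instance, although strong partitioning closes it on all of them. With $kd$ points and $k\le p$, the best $L$-Lipschitz policy fails on a fraction $\Theta(L^{-k})$ of the instances in the worst case. Our upper bounds also give an algorithm with a global guarantee for strong partitioning.

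**Key words:** Nonconvex QCQP; Piecewise McCormick Relaxations; Strong Partitioning; Continuous Selection; Machine Learning.

## 1. Introduction

Operators of refineries and power grids solve one nonconvex QCQP many times with changing data. Partitioning algorithms bound such problems by subdividing variable domains and solving a piecewise McCormick relaxation (McCormick 1976, Nagarajan et al. 2019). Kannan et al. (2025) introduced *strong partitioning*, which places $d$ points per variable so as to maximize this bound, and trained regression models to imitate it.

They report that boosted trees imitate strong partitioning much better than neural networks. One explanation they suggest is that the optimal points depend discontinuously on the instance. Discontinuity of the maximizer does not settle the matter, however. A learned policy only has to match the expert's *bound*, and additional points never weaken a bound. We therefore ask: *how many points does a continuous policy need to match strong partitioning with $d$ points?*

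**Proposed approach.** We combine several expert partitions by averaging their counting functions and taking quantiles. This operation is continuous, and with $nd$ points its output is at least as good as the worst expert it combines. A geometric property of McCormick polytopes gives the same guarantee with $24(m+1)d+1$ points. Continuity thus costs only a constant factor for box-constrained problems, whatever the dimension. A separate construction needs $(p+1)d$ points.

For the converse, we build families in which a continuous policy must, at some parameter value, hold the points of many experts at once. This shows that the smallest of our three upper bounds is always tight up to an absolute constant. These are worst-case results about what a model can represent. They do not concern training or any particular benchmark.

Section 2 discusses earlier work, and Section 3 defines the price of continuity. Section 4 constructs continuous policies. Section 5 proves the matching lower bounds and our main result, Theorem 3. Section 6 gives the algorithm, and Section 7 lists open questions.

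**Notation.** We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. For a vector $s$ and an index set $S$, we write $s(S)=\sum_{i\in S}s_i$. Distances and Lipschitz constants refer to the maximum norm.

## 2. Related work

### 2.1. Learning partitions and solution maps

Kannan et al. (2025) solve strong partitioning by a local method. Meng et al. (2026) learn to score a finite pool of candidate partitions and prove a guarantee relative to that pool. Neither paper bounds what continuous policies can achieve.

That discontinuous solution maps are hard to learn is well known (Ferber et al. 2022, Bae et al. 2023, Jore and Liu 2026). The selection theorem of Michael (1956) needs convex sets of acceptable outputs, and sets of good partitions are not convex (Example 1). Measuring the cost of continuous parameter selection is a theme of approximation theory (DeVore et al. 1989). We know of no earlier result of this kind for partitioning relaxations.

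### 2.2. Sources of the techniques

The factor $n$ in Theorem 1(a) comes from the rounding argument of Gaur et al. (2002) for stabbing boxes by hyperplanes, which we make continuous. For general boxes this rounding factor is optimal (see Elbassioni et al. 2026). Our factor $O(m+1)$ uses the structure of McCormick relaxations, together with $\ell_1$ sensitivities from the coreset literature (Dasgupta et al. 2009, Langberg and Schulman 2010).

Our lower bounds combine a fixed point with a matching, as in Gale (1984). The algorithm in Section 6 follows the reweighting method of Muthukrishnan and Suel (2005) for array partitioning.

## 3. Partitioning-based bounds for QCQP families

For $\theta\in\Theta=[0,1]^p$, consider
$$
v^*(\theta)=\min\big\{f_0(x,y;\theta):\ f_r(x,y;\theta)\le 0\ \ \forall r\in[m],\ x\in[0,1]^n,\ y\in[0,1]^{n'}\big\}. \tag{QCQP}
$$
Each $f_r$ is a quadratic function of $x$ plus a linear function of $y$, with coefficients continuous in $\theta$. Any constraint may be an equality, $n'$ is unrestricted, and every instance is assumed feasible. Only $x$ is partitioned.

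Let $\mathcal E$ be the set of pairs $i\le j$ for which $x_ix_j$ occurs. For a box $B=\prod_i[l_i,u_i]$, let $\mathcal M(B)$ be the set of $(x,W)$ with $x\in B$ and, for all $(i,j)\in\mathcal E$,
$$
\begin{aligned}
W_{ij}&\ge \max\{l_jx_i+l_ix_j-l_il_j,\ u_jx_i+u_ix_j-u_iu_j\},\\
W_{ij}&\le \min\{u_jx_i+l_ix_j-l_iu_j,\ l_jx_i+u_ix_j-u_il_j\}.
\end{aligned}\tag{1}
$$
Replacing each $x_ix_j$ by $W_{ij}$ and imposing $(x,W)\in\mathcal M(B)$ gives a linear program (LP). Denote its value by $\beta_\theta(B)$, which is $+\infty$ if the LP is infeasible.

A *partition* $P\in\mathcal P_d$ has a row $0=P_{i0}\le P_{i1}\le\dots\le P_{id}\le P_{i,d+1}=1$ for each $i\in[n]$. Its *cells* are the products of intervals between consecutive points. Its bound is
$$
\underline v_\theta(P)=\min\{\beta_\theta(B): B\text{ a cell of }P\},
$$
which is the value of a mixed-integer linear program (MILP). Strong partitioning maximizes $\underline v_\theta$ over $\mathcal P_d$.

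This is the relaxation (PMR-OA) of Kannan et al. (2025), with tangents to the squares taken at the partitioning points. If the convex constraints $W_{ii}\ge x_i^2$ are added, all our proofs remain valid except Lemma 3 and the upper bounds in terms of $m$ that follow from it.

We say that $P$ *cuts* side $i$ of $B$ if row $i$ has a point in $(l_i,u_i)$. Let $S(P,B)$ be the set of sides that are cut. The following routine facts are proved in the supplement.

**Lemma 1.**

(a) *If $B'\subseteq B$, then $\beta_\theta(B')\ge\beta_\theta(B)$. Hence $S(P,B)=\emptyset$ implies $\underline v_\theta(P)\le\beta_\theta(B)$, and adding points never lowers $\underline v_\theta$.*

(b) *The function $(\theta,P)\mapsto\underline v_\theta(P)$ is lower semicontinuous.*

### 3.1. Partitioning policies

A *target* is a continuous function $\tau:\Theta\to\mathbb R$. A partition $P$ *succeeds* at $\theta$ if $\underline v_\theta(P)>\tau(\theta)$. The target is *$d$-attainable* if at every $\theta$ some $P\in\mathcal P_d$ succeeds. For example, the strong partitioning value minus any $\varepsilon>0$ is a $d$-attainable target whenever that value is continuous. A *policy with $D$ points* is a map $\pi:\Theta\to\mathcal P_D$.

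**Definition 1.** Let $\Pi(n,m,p,d)$ be the least $D\ge d$ with the following property. For every family with at most $n$ partitioned variables, $m$ constraints and $p$ parameters, and every $d$-attainable target, some continuous policy with $D$ points succeeds at every $\theta$. The *price of continuity* is $\Pi/d$.

Fix a $d$-attainable target. By Lemma 1(b) and compactness, there are finitely many *experts* $P^1,\dots,P^J\in\mathcal P_d$ whose success sets $U_1,\dots,U_J$ form an open cover of $\Theta$. Dividing $\Theta$ into small cubes shows that a regression tree succeeds everywhere with only $d$ points.

Lemma 1(b) also shows that a continuous policy that succeeds everywhere still does so after sufficiently fine piecewise affine interpolation. ReLU networks represent such interpolants (Arora et al. 2018). Thus $\Pi$ is also the number of points that ReLU networks of unrestricted size need.

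## 4. Continuous policies for strong partitioning

Averaging the coordinates of good partitions, as least-squares regression does, can destroy their quality.

**Example 1.** Consider $\min\{x_1: x_1=x_2,\ x_1x_2\ge0.16\}$, a bilinear version of the example in Kannan et al. (2025). Its value is $0.4$. With one point per variable, both $(0.4,0)$ and $(0,0.4)$ give the bound $0.4$. Their average $(0.2,0.2)$ gives only $0.3$.

### 4.1. Combining expert partitions

We average counting functions instead.

> **Algorithm 1** (Quantile combination).
>
> **Input:** partitions $P^1,\dots,P^J\in\mathcal P_d$, a probability vector $w$, and an integer $q\ge1$.
>
> 1. For $i\in[n]$ and $t\in[0,1]$, set $G_i(t)=t+q\sum_j w_j\,\big|\{r\in[d]:P^j_{ir}\le t\}\big|$.
> 2. For $r\in[qd]$, set $Q_{ir}=\min\{t\in[0,1]:G_i(t)\ge r\}$.
>
> **Output:** $Q\in\mathcal P_{qd}$, and the partition $Q^+\in\mathcal P_{2qd+1}$ obtained by bisecting every interval of $Q$.

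In Example 1, equal weights and $q=2$ put the points $0$ and $0.4$ in both rows of $Q$, which closes the gap.

**Lemma 2.** *The partitions $Q$ and $Q^+$ are Lipschitz functions of $w$. For every cell $B$ of $Q$ and every $i$, the experts that cut side $i$ of $B$ have total weight less than $1/q$.*

*Proof.* Replacing $w$ by $w'$ changes $G_i$ by at most $\delta=qd\|w-w'\|_1$. Since $G_i(t)-t$ is nondecreasing, each $Q_{ir}$ moves by at most $\delta$.

Let $[l,u]=[Q_{ir},Q_{i,r+1}]$. If $l=u$, no expert cuts this side. Otherwise $G_i(l)\ge r$, and the left limit satisfies $G_i(u^-)\le r+1$; for the last interval this uses $G_i(1)=qd+1$. Hence
$$
(u-l)+q\sum_{j:\ i\in S(P^j,B)}w_j\le G_i(u^-)-G_i(l)\le1.\qquad\square
$$

A *half-box* of $B$ is a box obtained by keeping one half of each side. The next lemma says that a partition can beat the bound of a half-box only by cutting a substantial weighted share of the sides of $B$. That share does not depend on $n$.

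**Lemma 3.** *Fix $\theta$, a box $B$ and a half-box $B'$ of $B$. There is a probability vector $s\in\mathbb R^n$ such that every partition $P$ with $\underline v_\theta(P)>\beta_\theta(B')$ satisfies*
$$
s\big(S(P,B)\big)\ge\frac1{12(m+1)}.
$$

*Proof.* We may assume $\beta_\theta(B')<\infty$.

*Step 1: normalization.* Let $c$ be the corner shared by $B$ and $B'$, and let $c+\Delta$ be the opposite corner of $B$. Substitute
$$
x_i=c_i+\Delta_i\zeta_i,\qquad W_{ij}=c_ic_j+c_i\Delta_j\zeta_j+c_j\Delta_i\zeta_i+\Delta_i\Delta_j\zeta_{ij}.
$$
This affine map sends $\mathcal M(C)$ onto the McCormick polytope of the image of $C$, for every box $C$. The same is true when some $\Delta_i=0$, since (1) then forces $W_{ij}=x_ix_j$. So we may take $B=[0,1]^n$ and $B'=[0,\frac12]^n$.

Let $(\zeta,y)$ solve the LP on $B'$, where $\zeta$ is indexed by $\mathcal I=[n]\cup\mathcal E$. We keep $y$ fixed. The vector of the $m+1$ linearized function values is a constant plus $\sum_{e\in\mathcal I}g_e$, where $g_e\in\mathbb R^{m+1}$ is $\zeta_e$ times its coefficient column.

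*Step 2: the weights.* Let $V=\{(\eta^{\mathsf T}g_e)_{e\in\mathcal I}:\eta\in\mathbb R^{m+1}\}$, and define
$$
\alpha_e=\max\{|v_e|:v\in V,\ \|v\|_1\le1\}.
$$
Auerbach's lemma states that every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. For such a basis $(v^r)$ of $(V,\|\cdot\|_1)$, we have $\alpha_e\le\sum_r|v^r_e|$. Therefore $\sum_e\alpha_e\le\dim V\le m+1$.

Each index $e$ involves at most two variables. We can therefore choose a probability vector $s$ with
$$
2(m+1)s_i\ge\sum_{e\text{ involving }i}\alpha_e\qquad\forall i\in[n].
$$

*Step 3: compensating for the cut variables.* Suppose $S=S(P,B)$ has $s(S)<1/(12(m+1))$. Let $T$ be the set of indices involving a variable in $S$. Then $\alpha(T)\le1/6$, so
$$
\sum_{e\in T}|\eta^{\mathsf T}g_e|\le\frac15\sum_{e\notin T}|\eta^{\mathsf T}g_e|\qquad\forall\eta\in\mathbb R^{m+1}.
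$$
The right side is the support function of the compact convex set $\{\sum_{e\notin T}\xi_eg_e:|\xi_e|\le\frac15\}$. Hence $\sum_{e\in T}g_e=\sum_{e\notin T}\xi_eg_e$ for some numbers $|\xi_e|\le\frac15$.

Set $\tilde\zeta_e=0$ for $e\in T$, and $\tilde\zeta_e=(1+\xi_e)\zeta_e$ otherwise. The point $(\tilde\zeta,y)$ has the same objective and constraint values as $(\zeta,y)$.

*Step 4: the McCormick inequalities.* Let $C$ have sides $\{0\}$ for $i\in S$ and $[0,1]$ otherwise. We claim that $\tilde\zeta\in\mathcal M(C)$. The variable bounds hold, and terms involving $S$ are zero, as (1) requires. For any other term, $\zeta\in\mathcal M(B')$ gives
$$
\max\{0,\tfrac12(\zeta_i+\zeta_j)-\tfrac14\}\le\zeta_{ij}\le\tfrac12\min\{\zeta_i,\zeta_j\}.
$$
Thus $0\le\tilde\zeta_{ij}\le\frac35\zeta_i\le\tilde\zeta_i$, and likewise for $j$. Also
$$
\tilde\zeta_i+\tilde\zeta_j-\tilde\zeta_{ij}\le\tfrac65(\zeta_i+\zeta_j)-\tfrac45\big(\tfrac12(\zeta_i+\zeta_j)-\tfrac14\big)=\tfrac45(\zeta_i+\zeta_j)+\tfrac15\le1.
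$$
This proves the claim. Since $P$ cuts no side of $C$, we obtain $\underline v_\theta(P)\le\beta_\theta(C)\le\beta_\theta(B')$. $\square$

**Theorem 1.** *In Algorithm 1, let either*

(a) *$q=n$ and $R=Q$, or*

(b) *$q=12(m+1)$ and $R=Q^+$.*

*Then $\underline v_\theta(R)\ge\min\{\underline v_\theta(P^j):w_j>0\}$ for every $\theta$. Consequently, for every $d$-attainable target, some Lipschitz policy with $\min\{nd,\ 24(m+1)d+1\}$ points succeeds everywhere.*

*Proof.* (a) Let $B$ be a cell of $Q$. By Lemma 2, the experts that cut some side of $B$ have total weight less than one. So an expert $P^j$ of positive weight cuts no side, and $\underline v_\theta(P^j)\le\beta_\theta(B)$.

(b) A cell $B'$ of $Q^+$ is a half-box of a cell $B$ of $Q$. Take $s$ from Lemma 3. Lemma 2 gives $\sum_jw_j\,s(S(P^j,B))<1/q$. So an expert of positive weight has $s(S(P^j,B))<1/q$, and therefore $\underline v_\theta(P^j)\le\beta_\theta(B')$.

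For the last statement, use the experts of Section 3.1 with weights $w_j(\theta)$ proportional to $\min\{1,\operatorname{dist}(\theta,\Theta\setminus U_j)\}$. These weights are Lipschitz and are positive only for experts that succeed at $\theta$. $\square$

### 4.2. Policies that hold few experts at a time

Our second construction keeps at most $k$ experts active and slides the points of the others to zero.

**Theorem 2.** *Fix a family and a $d$-attainable target.*

(a) *Some Lipschitz policy with $(p+1)d$ points succeeds everywhere.*

(b) *For $1\le k\le p$ and $L\ge 1$, some $L$-Lipschitz policy with $kd$ points fails only on a set of volume $O(L^{-k})$. The constant depends on the family and the target.*

*Proof.* Triangulate $\Theta$ so finely that, for each vertex $v$, one expert $P^v$ succeeds on all simplices containing $v$. Let $\varphi_v$ be the piecewise affine function equal to one at $v$ and zero at the other vertices. Let $\varphi_{(r)}(\theta)$ be the $r$th largest of the values $\varphi_v(\theta)$, padded with zeros. For $\epsilon>0$, put
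$$
\gamma_v=\min\{1,\ (\varphi_v-\varphi_{(k+1)})_+/\epsilon\}.
$$
At most $k$ of the $\gamma_v$ are nonzero. Let row $i$ of $\pi(\theta)$ consist of the $kd$ largest of the numbers $\gamma_v(\theta)P^v_{ir}$, over all $v$ and $r\in[d]$, again padded with zeros. Every nonzero number is included. Order statistics are 1-Lipschitz, so $\pi$ is $(C/\epsilon)$-Lipschitz for a constant $C$.

If $\varphi_{(1)}-\varphi_{(k+1)}\ge\epsilon$ at $\theta$, then a vertex $v$ with largest $\varphi_v$ has $\gamma_v=1$. Thus $\pi(\theta)$ refines $P^v$ and succeeds.

For (a), take $k=p+1$ and $\epsilon=1/(p+1)$. Then $\varphi_{(k+1)}=0$ and $\varphi_{(1)}\ge\epsilon$ everywhere.

For (b), take $\epsilon=C/L$. Within one simplex, failure forces some $k+1$ of its $p+1$ barycentric coordinates to lie within $\epsilon$ of each other. The $k$ differences from one of these coordinates have linearly independent gradients. The failure set therefore has volume $O(\epsilon^k)$. $\square$

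## 5. Lower bounds for continuous policies

### 5.1. Hard instances

Fix integers $h\ge k\ge2$ and $a\ge1$. Choose disjoint sets $A_1,\dots,A_k\subset(0,1)$ of size $a$, with union $A$. Choose $\rho>0$ so that distinct points of $A\cup\{0,1\}$ are more than $6\rho$ apart. Let $\Sigma$ be a nonempty set of injections $[k]\to[h]$.

A *column* is a tuple $\omega=(\sigma,t_1,\dots,t_k)$ with $\sigma\in\Sigma$ and $t_j\in A_j\cup\{0\}$. It proposes the value $t_j$ for variable $x_{\sigma(j)}$. Each column has a variable $\mu_\omega$. For $t\in A_j$, let $\lambda_{it}$ abbreviate the sum of $\mu_\omega$ over the columns with $\sigma(j)=i$ and $t_j=t$.

For $\theta\in[0,1]^{k-1}$, put $\theta_k=1-\sum_{j<k}\theta_j$. With all variables in $[0,1]$, consider
$$
\begin{aligned}
\min\ z\quad\text{s.t.}\quad&\sum_\omega\mu_\omega=1,\\
&x_i=\sum_{t\in A}t\,\lambda_{it},\qquad x_i^2=\sum_{t\in A}(t^2+\rho^2)\lambda_{it},&&\forall i\in[h],\\
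&z+\sum_{i\in[h]}\sum_{t\in A_j}\lambda_{it}\ge\theta_j,&&\forall j\in[k].
\end{aligned}\tag{H}
$$
The parameters enter only the right-hand sides, and they do so affinely. There are $h$ partitioned variables and $2h+k+1$ constraints.

We also use a variant (H′). Give the injections in $\Sigma$ distinct codes $\chi(\sigma)\in\{0,1\}^b$, and add
$$
x_{h+r}=\sum_{\omega=(\sigma,\dots)}\chi_r(\sigma)\mu_\omega,\qquad x_{h+r}^2=x_{h+r},\qquad\forall r\in[b].
$$
It has $h+b$ partitioned variables and $2h+k+1+2b$ constraints.

Because each $\sigma$ is injective, $\sum_t\lambda_{it}\le1$. For $i\in[h]$ and a side $[l,u]$, the secant inequality $W_{ii}\le(l+u)x_i-lu$ therefore implies
$$
\sum_{t\in A}\lambda_{it}\big[(t-l)(t-u)+\rho^2\big]\le0.\tag{2}
$$
Taking $l=u=x_i$ shows that $\lambda=0$ at every feasible point of (H) or (H′). A column with all $t_j=0$ gives a feasible point, so
$$
v^*(\theta)=\max_{j\in[k]}\theta_j\ge1/k.
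$$
We use the constant target $\tau=1/(2k)$.

**Lemma 4.**

(a) *For (H′), at every $\theta$ some $P\in\mathcal P_a$ has $\underline v_\theta(P)=v^*(\theta)$.*

(b) *For (H), the sets $A_j$ can be chosen so that $\tau$ is $(a+2k-2)$-attainable.*

*Proof.* Let $j$ maximize $\theta_j$.

(a) Partition $x_1,\dots,x_h$ at the points of $A_j$, and partition each $x_{h+r}$ at $\frac12$. The secant inequalities force $x_{h+r}\in\{0,1\}$. Hence all columns with $\mu_\omega>0$ share one injection $\sigma$.

For $i\ne\sigma(j)$, it follows that $\lambda_{it}=0$ for $t\in A_j$. For $i=\sigma(j)$, only points $t\in A_j$ contribute to (2). None of them lies in $(l,u)$, so (2) forces $\lambda_{it}=0$. Thus $z\ge\theta_j$.

(b) Choose $A_r\subset[\frac r{k+1},\frac r{k+1}+\epsilon]$ for each $r\in[k]$, with $\epsilon$ small. Partition every variable at the points of $A_j$ and at the minimum and maximum of every other $A_r$.

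If side $i$ of a cell has no point of $A$ in its interior, (2) gives $\lambda_{it}=0$ for all $t$. Otherwise that side is the convex hull of some $A_r$ with $r\ne j$. Every bracket in (2) is then at least $-\epsilon^2/4$, and those with $t\in A_j$ are at least $(\frac1{k+1}-\epsilon)^2$. For small $\epsilon$, depending only on $k$ and $h$, this gives $\sum_{t\in A_j}\lambda_{it}<1/(2kh)$. Hence $z>\theta_j-1/(2k)\ge\tau$. $\square$

### 5.2. Finding a bad parameter value

Let $\pi$ be a continuous policy with $D$ points for (H) or (H′). For $i\in[h]$, let $\delta_{ij}(\theta)$ be the largest distance from a point of $A_j$ to row $i$ of $\pi(\theta)$. The variables that *miss* $A_j$ form the set
$$
N_j(\theta)=\{i\in[h]:\delta_{ij}(\theta)>2\rho\}.
$$
We identify $\{\theta:\theta_k\ge0\}$ with the standard simplex $\mathcal S\subset\mathbb R^k$.

**Lemma 5.** *Suppose $D<ka$. There is a point $\theta^\circ\in\mathcal S$, with support $K=\{j:\theta^\circ_j>0\}$, such that:*

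(a) *the sets $N_j(\theta^\circ)$, $j\in K$, have a system of distinct representatives;*

(b) *$|N_j(\theta^\circ)|\ge h\,(1-\frac D{ka})$ for every $j\in K$.*

*Proof.* Put $g_{ij}=\min\{1,(\delta_{ij}/\rho-2)_+\}$. This function is continuous in $\theta$ and is positive exactly when $i\in N_j$.

If $g_{ij}<1$, then each point of $A_j$ has one of the $D$ free points of row $i$ within distance $3\rho$. No free point is that close to two points of $A$. So at most $D/a$ indices $j$ have $g_{ij}<1$, and
$$
R_i:=\sum_jg_{ij}\ge k-D/a>0.
$$
The functions $c_j=\sum_ig_{ij}/R_i$ are therefore continuous, and they sum to $h$.

By Brouwer's theorem, the map that sends $\theta\in\mathcal S$ to the Euclidean projection of $\theta+c(\theta)$ onto $\mathcal S$ has a fixed point $\theta^\circ$. This point maximizes $\theta\mapsto c(\theta^\circ)^{\mathsf T}\theta$ over $\mathcal S$. Hence, for $j\in K$,
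$$
c_j(\theta^\circ)=\max_rc_r(\theta^\circ)\ge h/k\ge1.
$$
Each variable contributes a total of one to the $c_j$. For $K'\subseteq K$, this gives
$$
|K'|\le\sum_{j\in K'}c_j(\theta^\circ)\le\Big|\bigcup_{j\in K'}N_j(\theta^\circ)\Big|,
$$
and Hall's theorem proves (a). Part (b) follows from $h/k\le c_j(\theta^\circ)\le|N_j(\theta^\circ)|/(k-D/a)$. $\square$

**Lemma 6.** *Suppose some $\sigma\in\Sigma$ has $\sigma(j)\in N_j(\theta^\circ)$ for all $j\in K$. Then $\underline v_{\theta^\circ}(\pi(\theta^\circ))=0$. If $\pi$ is $L$-Lipschitz, it fails at every $\theta$ within distance $\min\{\rho/L,\ 1/(2k^2)\}$ of $\theta^\circ$.*

*Proof.* For $j\in K$, choose $t_j\in A_j$ at distance more than $2\rho$ from row $\sigma(j)$ of $\pi(\theta^\circ)$. For $j\notin K$, set $t_j=0$. Give the resulting column weight one.

Let $\theta$ be $\theta^\circ$ or, in the Lipschitz case, any point of the stated neighborhood. For $j\in K$, the point $t_j$ is at distance at least $\rho$ from row $\sigma(j)$ of $\pi(\theta)$. The interval $[l,u]$ of that row containing $t_j$ therefore satisfies $(t_j-l)(u-t_j)\ge\rho^2$. So $(x_i,W_{ii})=(t_j,t_j^2+\rho^2)$ satisfies (1) for $i=\sigma(j)$. Every other partitioned variable equals $0$ or $1$ and has $W_{ii}=x_i^2$.

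The constraints on $z$ with $j\in K$ hold automatically. We may thus take $z$ to be the largest of $0$ and the numbers $\theta_j$, $j\notin K$. This value is $0$ at $\theta^\circ$, and at most $(k-1)/(2k^2)<\tau$ in the neighborhood. $\square$

### 5.3. The price of continuity

We can now prove our main result.

**Theorem 3.** *Let $n,d\ge1$ and $m,p\ge0$.*

(a) *With $\kappa=\min\{n,m+1,p+1\}$,*
$$
\kappa d/54\ \le\ \Pi(n,m,p,d)\ \le\ 25\,\kappa d.
$$

(b) *With $k=\min\{n,p+1\}$, if $m\ge3k+1$, then*
$$
kd-2k(k-1)\le\Pi(n,m,p,d)\le kd.
$$
*In particular, the price of continuity tends to $\min\{n,p+1\}$ as $d\to\infty$.*

(c) *With $b=\lceil\log_2((p+1)!)\rceil$, if $n\ge p+1+b$ and $m\ge3p+4+2b$, then*
$$
\Pi(n,m,p,d)=(p+1)d.
$$

*Proof.* The upper bounds follow from Theorems 1 and 2(a). Since $\Pi\ge d$, the lower bounds are trivial when $\kappa<36$ in (a), when $k=1$ or $d\le2k-2$ in (b), and when $p=0$ in (c). We exclude these cases.

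(b) Use (H) with $h=k$, $a=d-2k+2$, and $\Sigma$ the set of all permutations. By Lemma 4(b), we may assume that the target is $d$-attainable. If $D<ka$, the representatives in Lemma 5(a) extend to a permutation. By Lemma 6, every continuous policy with $D$ points fails somewhere.

(c) Repeat this argument for (H′) with $h=k=p+1$ and $a=d$, using Lemma 4(a).

(a) Here we need shorter codes. Put $k=\lfloor\kappa/18\rfloor\ge2$, $h=4k$ and $a=d$. We claim that some set $\Sigma$ of at most $16^k$ injections has the following property: whenever $N_1,\dots,N_k\subseteq[h]$ each have at least $2k$ elements, some $\sigma\in\Sigma$ has $\sigma(j)\in N_j$ for all $j$.

To see this, fix the sets and reveal a uniformly random injection one value at a time. Each value lands in its set with conditional probability at least $1/4$. So $4k^2\,4^k$ independent injections all fail with probability at most $e^{-4k^2}$. There are at most $2^{4k^2}$ choices of the sets, and $4k^2\,4^k\le16^k$. A union bound proves the claim.

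Use (H′) with this $\Sigma$ and code length $4k$. It has $8k\le n$ partitioned variables, $17k+1\le m$ constraints and $k-1\le p$ parameters. The target is $d$-attainable by Lemma 4(a).

If $D\le kd/2$, Lemma 5(b) gives $|N_j(\theta^\circ)|\ge2k$ for $j\in K$. Apply the claim to these sets, taking $N_j=[h]$ for $j\notin K$. Lemma 6 then shows that the policy fails. Hence $\Pi>kd/2\ge\kappa d/54$, because $\kappa\le18k+17\le27k$. $\square$

The threshold in (c) is abrupt. For $p\ge1$, strong partitioning with $d$ points closes the gap on every instance of the hard family. Every continuous policy with $(p+1)d-1$ points has an instance on which its bound is $0$, the same as with no partitioning.

The same families show that the exponent in Theorem 2(b) is optimal.

**Theorem 4.** *Let $d\ge1$ and $1\le k\le p$. There are a family with $p$ parameters, a $d$-attainable target and a constant $c>0$ with the following property. For $L\ge1$, every $L$-Lipschitz policy with fewer than $(k+1)d$ points fails on a set of volume at least $cL^{-k}$.*

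*Proof.* Take the family in the proof of Theorem 3(c) with $k$ parameters, and add $p-k$ unused parameters. Fix the values of the unused parameters. Lemmas 5 and 6 give a $k$-dimensional cube of failures with side $\min\{\rho/L,\ 1/(2(k+1)^2)\}$. The failure set is closed by Lemma 1(b), so Fubini's theorem completes the proof. $\square$

For $d\le D<(p+1)d$, the worst-case failure rate therefore has order exactly $L^{-\lfloor D/d\rfloor}$. Doubling the expert's budget improves it from $L^{-1}$ to $L^{-2}$ or better, whereas any smaller increase leaves the exponent unchanged.

Kannan et al. (2025) also give their models a feasible solution and a McCormick solution as features. In (H) and (H′), an optimal solution can be chosen Lipschitz in $\theta$, and a McCormick solution can be chosen constant. With these choices, the lower bounds also apply to models that use those features.

## 6. A global guarantee for strong partitioning

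Lemma 3 also shows how one relaxation solve gives information about every better partition. Fix an instance and a finite set $H\subset[0,1]$ of candidate points. Let $q=\min\{n,12(m+1)\}$.

> **Algorithm 2** (Reweighting).
>
> Set $\nu_i(t)=1$ for all $i\in[n]$ and $t\in H$. Repeat the following $\lfloor6qnd\ln|H|\rfloor+1$ times.
>
> 1. Let row $i$ of $Q$ consist of the quantiles of $\nu_i$ at levels $r/(2qd)$, $r\in[2qd-1]$. Bisect every interval to obtain $Q^+$.
> 2. Solve the MILP for $Q^+$. Let $B'$ be a cell attaining its bound, and let $B=\prod_i[l_i,u_i]$ be the cell of $Q$ from which $B'$ came.
> 3. Let $s$ be uniform if $q=n$, and otherwise take $s$ from Lemma 3. For each $i$, multiply $\nu_i(t)$ by $2^{s_i}$ for all $t\in H\cap(l_i,u_i)$.
>
> **Output:** the best partition $Q^+$ found.

Each round solves one MILP and at most $n+|\mathcal E|$ LPs, which compute the numbers $\alpha_e$.

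**Theorem 5.** *Algorithm 2 returns a partition with $4qd-1$ points per variable. Its bound is at least that of every $P^*\in\mathcal P_d$ whose free points lie in $H$.*

*Proof.* The potential
$$
\Psi=\sum_{i=1}^n\Big[\ln\nu_i(H)-\frac1d\sum_{r=1}^d\ln\nu_i(P^*_{ir})\Big]
$$
is nonnegative and starts at $n\ln|H|$.

Consider a round with $\underline v(Q^+)<\underline v(P^*)$. Each interval $(l_i,u_i)$ carries at most a fraction $1/(2qd)$ of $\nu_i$, and $2^{s_i}-1\le s_i$. So the first terms of $\Psi$ grow by at most $1/(2qd)$ in total.

By Lemma 1(a) or Lemma 3, $s(S(P^*,B))\ge1/q$. So the subtracted terms grow by at least $(\ln2)/(qd)$. Thus $\Psi$ falls by more than $1/(6qd)$, which cannot happen in every round. $\square$

For box-constrained problems, $O(nd\log|H|)$ MILP solves therefore match the globally optimal strong partition over $H$, using fewer than $48d$ points per variable in every dimension.

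## 7. Future work

We have not optimized the constants in Theorem 3(a), and the exact price of continuity for box-constrained problems remains open. We also do not know whether the bound $O((m+1)d)$ holds when the constraints $W_{ii}\ge x_i^2$ are kept exactly.

Theorem 1 suggests a network that predicts weights over stored expert partitions and uses Algorithm 1 as its last layer. Its output is guaranteed to be as good as the worst expert that receives positive weight. Whether the stronger bounds repay the larger MILPs is a question for experiments.

## Supplement

### S.1. Omitted proofs

*Proof of Lemma 1.* (a) The inequalities (1) state that the linearized products of the bound factors $x_i-l_i$ and $u_i-x_i$ are nonnegative. Each bound factor of $B$ equals the corresponding factor of $B'$ plus a nonnegative constant. Expanding the products gives $\mathcal M(B')\subseteq\mathcal M(B)$. A box that $P$ does not cut lies in a cell of $P$, and so does every cell of a refinement of $P$. The remaining claims follow.

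(b) Let $(\theta^r,P^r)\to(\theta,P)$. Pass to a subsequence along which $\underline v_{\theta^r}(P^r)$ tends to its lower limit and is attained on cells with the same indices. All variables, including $W$, lie in $[0,1]$, so optimal LP solutions converge along a further subsequence. The constraints are continuous in $(\theta,P)$. The limit is therefore feasible for the corresponding cell of $P$, and $\underline v_\theta(P)\le\liminf_r\underline v_{\theta^r}(P^r)$. $\square$
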